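# A Short Proof of Topology Identifiability for Radial Grids under Inverter Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbing inverter injections and recording the voltage response can reveal how a distribution feeder is wired. For radial single-phase feeders with positive resistances under a linearized model, Cavraro and Kekatos showed that probing all leaves recovers the whole feeder if every bus is metered, and a reduced feeder if only the probing buses are metered. This letter derives both results from one identity: the response at the deepest common ancestor of two buses is the entrywise minimum of their responses. The recoverable feeder is therefore the Hasse diagram of the pairwise minima of the metered responses. The proof uses no induction, recursion, or theorem on tree metrics. As in the original result, the topology depends only on how each probe ranks the metered buses. The original probing guideline also follows, given independent Gaussian noise and a known lower bound on the resistances.

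**Index Terms:** Distribution grids; inverter probing; tree reconstruction.

## I. Introduction

Controlling a distribution feeder requires a model of its lines, and the model on file is often incomplete or out of date. It is thus useful to know which measurements determine a feeder, and why they do.

One family of methods learns the feeder from passively collected data. Voltage covariances are used in [1], [2], while feeders with unobserved buses are treated in [3]; see [4] for a survey. A second family excites the feeder through its inverters. Cavraro and Kekatos proved that a radial feeder is identifiable when all leaves are probed and all buses are metered [5]. In [6], they made this result constructive, showed that a reduced feeder is recoverable when only the probing buses are metered, and extended both claims to noisy data. Their analysis takes three lemmas, five propositions, and two recursions over so-called level sets. Uniqueness of the reduced feeder is obtained there by contradiction and a case analysis.

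Related uniqueness results are classical outside power systems. A positively weighted tree without hidden nodes of degree below three is determined by the distances between its observed nodes [7], [8, Ch. 7]. A rooted version appears in [9]. Quoting these results only relocates the work, which is then done through splits and quartets, or by inductively merging siblings as in [10]. Shorter, and closer to the argument below, is the description of the nodes of a hierarchy as balls of an ultrametric [11]. To apply it to a feeder, one must still match balls to buses and attach resistances to them.

Several ideas used here have precedents. Lemma 1 is an equality form of the inequality that defines ultrametric matrices [12]. Representing hidden nodes by vectors is the idea behind tight spans [13], and generating such vectors through entrywise minima is familiar from tropical convexity [14]. For feeders, Taheri, Kekatos, and Cavraro showed that distinct buses respond differently to leaf probing [15, Lemma 3]. Proposition 1 sharpens their lemma and uses the same witness, a probing bus downstream of the bus in question.

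The contribution of this letter is a shorter, self-contained proof of the recovery results of [6], in which one vector per bus encodes both its position and its resistance from the substation. The proof has three parts. First, comparing these vectors entrywise gives the ancestry order, which settles the case of complete data (Section IV). Second, the vectors of non-metered junctions are minima of metered ones, so the same comparison handles partial data (Section V). Third, every comparison survives sufficiently small errors (Section VI). A single non-recursive procedure replaces both algorithms of [6], with the same inputs and outputs.

## II. Modeling Preliminaries

Consider a radial single-phase feeder $\mathcal G=(\mathcal N,\mathcal L)$ with buses $\mathcal N=\{0,\dots,N\}$, rooted at the substation $0$. All lines have positive resistances. The buses on the path from $0$ to $n$, endpoints included, are the *ancestors* of $n$ and form the set $\mathcal A_n$. Bus $n$ is a *descendant* of each of them, and its *depth* is the number of lines on that path. Write $n\wedge s$ for the deepest common ancestor of $n$ and $s$, so that $\mathcal A_{n\wedge s}=\mathcal A_n\cap\mathcal A_s$.

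The *Hasse diagram* of a finite partially ordered set joins two elements when one is strictly smaller than the other and no third element lies between them. Thus $\mathcal G$ is the Hasse diagram of its buses ordered by ancestry.

The linearized distribution flow model expresses voltage deviations from the substation through the active and reactive injections as
$$\mathbf v=\mathbf R\mathbf p+\mathbf X\mathbf q. \tag{1}$$
In this model, a unit of active power injected at $m$ travels along the path from $m$ to $0$. It creates across each line of that path a voltage difference equal to the resistance of the line. Hence $R_{n,m}$ is the resistance shared by the paths from $0$ to $n$ and from $0$ to $m$ [2]. If $h_n$ denotes the total resistance between $0$ and $n$, then
$$R_{n,m}=h_{n\wedge m}. \tag{2}$$
We let (2) apply to the substation too, whose row is zero. Note that $h$ increases strictly along every path leaving the root.

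**Lemma 1.** *For all buses $n$, $s$, and $m$, it holds that $R_{n\wedge s,\,m}=\min\{R_{n,m},R_{s,m}\}$.*

*Proof.* The paths from $0$ to $n$ and from $0$ to $s$ each follow the path from $0$ to $m$ for an initial stretch. Their intersection, which is the path from $0$ to $n\wedge s$, follows it for the shorter of the two stretches. The shorter stretch has the smaller resistance. ∎

## III. Grid Probing and Response Vectors

Let $\mathcal P\subseteq\mathcal N\setminus\{0\}$ be the nonempty set of probing buses, and let $\mathcal M$ be the set of metered buses. Call a bus *covered* if it has a descendant in $\mathcal P$. Probing buses are covered, and so are the ancestors of any covered bus.

**Assumption 1.** *Every probing bus is metered, and every metered bus is covered.*

Both setups of [6] satisfy this assumption. With *complete data*, all leaves are probed and $\mathcal M=\mathcal N$. With *partial data*, $\mathcal M=\mathcal P$, and the assumption holds whether or not all leaves are probed. The substation can always be added to $\mathcal M$, since its row is known.

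Suppose the inverters change their active injections while all other injections stay fixed. Arrange the perturbations of successive periods as the columns of $\boldsymbol\Delta$. By (1), the metered voltage changes are $\tilde{\mathbf V}=\mathbf R_{\mathcal M\mathcal P}\boldsymbol\Delta$, where $\mathbf R_{\mathcal M\mathcal P}$ has the rows of $\mathbf R$ in $\mathcal M$ and its columns in $\mathcal P$. As in [6], we take $\boldsymbol\Delta$ to have full row rank, so noiseless data provide $\mathbf R_{\mathcal M\mathcal P}=\tilde{\mathbf V}\boldsymbol\Delta^+$.

Define the *response vector* of any bus $n$, metered or not, as
$$\boldsymbol\rho_n:=(R_{n,m})_{m\in\mathcal P}.$$
The data are the vectors $\boldsymbol\rho_a$ for $a\in\mathcal M$. Minima and inequalities between vectors are understood entrywise. The recovery proofs need just two facts:
$$\boldsymbol\rho_{n\wedge s}=\min\{\boldsymbol\rho_n,\boldsymbol\rho_s\}\quad\text{for all } n,s, \tag{3}$$
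$$\|\boldsymbol\rho_n\|_\infty=h_n\quad\text{for covered } n. \tag{4}$$
The first is Lemma 1. The second holds because $0\le h_{n\wedge m}\le h_n$, with equality on the right when $m$ is a probing descendant of $n$.

The topology claims of [6] start from less information than $\mathbf R_{\mathcal M\mathcal P}$. The $k$-th *level set* of $m$ consists of the buses $n$ for which $n\wedge m$ has depth $k$, and its intersection with $\mathcal M$ is a *metered level set*. The next remark shows that these sets need no separate treatment.

**Remark 1.** Suppose that for each $m\in\mathcal P$ we know only the metered level sets, listed by increasing depth, with or without the empty ones. Replace $R_{a,m}$ by the position in this list of the set containing $a$. By (2), this applies a strictly increasing function to the values in column $m$. Such a function commutes with minima and preserves comparisons. Hence the Hasse diagram of the metered response vectors, or of their pairwise minima, can be computed from the lists alone.

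## IV. Topology Recovery with Complete Data

The entrywise order on response vectors reproduces the ancestry order.

**Proposition 1.** *If $n$ and $s$ are covered, then $n\in\mathcal A_s$ if and only if $\boldsymbol\rho_n\le\boldsymbol\rho_s$. In particular, distinct covered buses have distinct response vectors.*

*Proof.* By (3), the inequality $\boldsymbol\rho_n\le\boldsymbol\rho_s$ is equivalent to $\boldsymbol\rho_{n\wedge s}=\boldsymbol\rho_n$. This equality holds if $n\in\mathcal A_s$, since then $n\wedge s=n$. Conversely, it implies $h_{n\wedge s}=h_n$ by (4). Proper ancestors of $n$ have smaller $h$, so $n\wedge s=n$, that is, $n\in\mathcal A_s$. ∎

The complete-data result of [6, Sec. IV] follows at once.

**Theorem 1.** *Suppose all leaves are probed and all buses are metered. Then $\mathcal G$ is the Hasse diagram of the vectors $\{\boldsymbol\rho_n\}_{n\in\mathcal N}$, and the line from a bus $n$ to its child $s$ has resistance $\|\boldsymbol\rho_s\|_\infty-\|\boldsymbol\rho_n\|_\infty$. The topology is determined by the ordered level sets of the probing buses alone.*

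*Proof.* Every bus has a leaf among its descendants and so is covered. The three claims follow from Proposition 1, identity (4), and Remark 1, respectively. ∎

In this setup, (2)–(4) also give the entire matrix $\mathbf R$ in closed form:
$$R_{n,s}=\max_{m\in\mathcal P}\,\min\{R_{n,m},R_{s,m}\}.$$

## V. Topology Recovery with Partial Data

When some buses lack meters, the object to be recovered is a reduced feeder. For $\mathcal M=\mathcal P$, the following definition is that of [6].

**Definition 1.** Let $\mathcal I$ be the set of buses with at least two covered children. The *reduced grid* $\mathcal G^r$ has bus set $\mathcal N^r:=\mathcal M\cup\mathcal I$. Two of its buses are joined when the path between them in $\mathcal G$ contains no other bus of $\mathcal N^r$. The resulting line carries the total resistance of that path.

The main result is next. It contains Proposition 3 of [6] and the recovery guarantee of [6, Sec. V]. With complete data, it reduces to Theorem 1.

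**Theorem 2.** *Under Assumption 1, the map $n\mapsto\boldsymbol\rho_n$ is an isomorphism of rooted trees from $\mathcal G^r$ onto the Hasse diagram of*
$$\mathcal S:=\big\{\min\{\boldsymbol\rho_a,\boldsymbol\rho_b\}:\ a,b\in\mathcal M\big\}.$$
*The line from a bus $n$ to its child $s$ in $\mathcal G^r$ has resistance $\|\boldsymbol\rho_s\|_\infty-\|\boldsymbol\rho_n\|_\infty$. Thus, up to the names of non-metered buses, $\mathbf R_{\mathcal M\mathcal P}$ determines $\mathcal G^r$ with its resistances, and the ordered metered level sets of the probing buses determine its topology.*

*Proof.* We first unpack Definition 1. All buses of $\mathcal N^r$ are covered. For $n,s\in\mathcal N^r$, either $n\wedge s\in\{n,s\}$, or $n$ and $s$ descend from different children of $n\wedge s$, in which case $n\wedge s\in\mathcal I$. So $\mathcal N^r$ is closed under $\wedge$. Moreover, a metered bus $a$ equals $a\wedge a$, and a bus of $\mathcal I$ equals $a\wedge b$ for probing buses $a,b$ descending from two different children of it. Therefore
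$$\mathcal N^r=\{a\wedge b:\ a,b\in\mathcal M\}. \tag{5}$$
The path between $n,s\in\mathcal N^r$ visits $n\wedge s\in\mathcal N^r$. Hence $n$ and $s$ are joined exactly when one is an ancestor of the other with no bus of $\mathcal N^r$ in between. That is, $\mathcal G^r$ is the Hasse diagram of $\mathcal N^r$ under ancestry.

Now (3) and (5) give $\mathcal S=\{\boldsymbol\rho_n:n\in\mathcal N^r\}$, and Proposition 1 makes $n\mapsto\boldsymbol\rho_n$ an order isomorphism from $\mathcal N^r$ onto $\mathcal S$. The resistance from $n$ to its child $s$ is $h_s-h_n$, which is given by (4). Remark 1 yields the claim on level sets. ∎

Theorem 2 can be read as a procedure that serves both setups.

> **Algorithm 1: Topology Recovery by Pairwise Minima**
>
> *Input:* the vectors $\boldsymbol\rho_a$ for $a\in\mathcal M$.
>
> 1. Form $\min\{\boldsymbol\rho_a,\boldsymbol\rho_b\}$ for all $a,b\in\mathcal M$, including $a=b$, and merge duplicates. Label the vector $\boldsymbol\rho_a$ with bus $a$.
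> 2. Join distinct vectors $\mathbf x\le\mathbf y$ if no third vector lies between them.
> 3. Assign to that line the resistance $\max_m y_m-\max_m x_m$.
>
> *Output:* the reduced grid $\mathcal G^r$, which is $\mathcal G$ under complete data.

It is also remarked in [6] that the reduced grid explains the partial data with the fewest buses. Since $\mathbf R$ is referenced to the substation, we retain the substation for this claim.

**Corollary 1.** *Let $\mathcal M=\mathcal P\cup\{0\}$. Among radial grids with positive resistances that are rooted at $0$, contain $\mathcal P$, and produce $\mathbf R_{\mathcal P\mathcal P}$, the grid $\mathcal G^r$ is the only one with the fewest buses, up to the names of non-metered buses.*

*Proof.* Passing from $\mathcal G$ to $\mathcal G^r$ preserves $h$ and $\wedge$ on $\mathcal N^r$, so it preserves $\mathbf R_{\mathcal P\mathcal P}$ by (2). Any competing grid satisfies Assumption 1, and so has the same reduced grid by Theorem 2. It thus has at least $|\mathcal N^r|$ buses, with equality only if it coincides with its reduced grid. ∎

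## VI. Topology Recovery with Noisy Data

Suppose that only an estimate $\hat{\mathbf R}_{\mathcal M\mathcal P}$ is available, along with a lower bound $r_{\min}>0$ on the line resistances of $\mathcal G^r$. We adopt the threshold $r_{\min}/2$ used in [6], and earlier in [10]. Run Algorithm 1 on the estimates, replacing each comparison $x_m\le y_m$ by the test
$$\hat x_m\le\hat y_m+r_{\min}/2. \tag{6}$$
Two vectors count as duplicates if all their entries pass (6) in both directions, and either one may then be kept.

**Proposition 2.** *Let Assumption 1 hold, and let every entry of $\hat{\mathbf R}_{\mathcal M\mathcal P}$ have error at most $\epsilon<r_{\min}/4$. Then test (6) recovers the ordered metered level sets. Algorithm 1 run with this test returns the topology of $\mathcal G^r$, and every resistance to within $2\epsilon$.*

*Proof.* Taking minima or maxima does not increase the largest error, so the vectors formed in Step 1 are entrywise within $\epsilon$ of their exact values. The exact $m$-th entries are values of $h$ at ancestors of $m$ in $\mathcal G^r$, by (2) and the closure of $\mathcal N^r$ under $\wedge$. Any two of them are thus equal or at least $r_{\min}$ apart.

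If $x_m\le y_m$, then $\hat x_m-\hat y_m\le2\epsilon<r_{\min}/2$. Otherwise, $\hat x_m-\hat y_m\ge r_{\min}-2\epsilon>r_{\min}/2$. Every comparison is therefore decided as in the noiseless case, which gives the level sets and the topology. Each resistance is a difference of two maxima, each accurate to within $\epsilon$. ∎

Under the protocol of [6], each bus $m\in\mathcal P$ probes alone for $T_m$ periods with a perturbation $\delta_m>0$. Bus $a$ then records $\delta_mR_{a,m}+n_a(t)$, and $\hat R_{a,m}$ is the mean of these readings divided by $\delta_m$.

We assume that each $n_a(t)$ is zero-mean Gaussian with variance at most $\sigma^2$, independently over $t$. Correlation across buses is allowed. The Gaussian law is an explicit hypothesis here, whereas [6] adopts it as a central-limit approximation. For the noise covariance $\sigma_p^2\mathbf R^2+\sigma_q^2\mathbf X^2+\sigma_w^2\mathbf I$ postulated there, one may take $\sigma^2=\sigma_p^2\|\mathbf R\|_2^2+\sigma_q^2\|\mathbf X\|_2^2+\sigma_w^2$.

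**Corollary 2.** *Under Assumption 1 and this noise model, suppose that*
$$\delta_m\sqrt{T_m}\ge16\sigma/r_{\min}\quad\text{for all } m\in\mathcal P.$$
*Then the ordered metered level sets and the topology of $\mathcal G^r$ are recovered with probability at least $1-N^2\pi_0$, where $\pi_0:=\Pr(|Z|\ge4)\approx6.3\cdot10^{-5}$ for a standard normal $Z$.*

*Proof.* The error in $\hat R_{a,m}$ is zero-mean Gaussian with standard deviation at most $\sigma/(\delta_m\sqrt{T_m})\le r_{\min}/16$. Its magnitude reaches $r_{\min}/4$ with probability at most $\pi_0$. The substation row is known, so at most $N^2$ entries are estimated. Apply the union bound and Proposition 2. ∎

This tail calculation and the resulting guideline are those of [6], where $\pi_0$ is rounded to $6\cdot10^{-5}$.

## VII. A Worked Example

Take the feeder with lines $(0,1)$, $(1,2)$, $(2,3)$, $(2,4)$, $(1,5)$, and $(5,6)$, whose resistances are $1,2,1,3,1,3$ in that order. Probing the leaves $\mathcal P=\{3,4,6\}$ gives the vectors in Table I.

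**Table I: Response Vectors**

| Bus $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\boldsymbol\rho_n$ | (0,0,0) | (1,1,1) | (3,3,1) | (4,3,1) | (3,6,1) | (1,1,2) | (1,1,5) |

With complete data, the Hasse diagram of these seven vectors is the feeder. If only $\mathcal M=\{0,3,4,6\}$ is metered, Step 1 creates two new vectors:
$$\min\{\boldsymbol\rho_3,\boldsymbol\rho_4\}=(3,3,1),\qquad \min\{\boldsymbol\rho_3,\boldsymbol\rho_6\}=\min\{\boldsymbol\rho_4,\boldsymbol\rho_6\}=(1,1,1).$$
These are the junctions $2$ and $1$. Bus $5$ is neither metered nor a junction, so its two lines merge into one of resistance $\|\boldsymbol\rho_6\|_\infty-\|\boldsymbol\rho_1\|_\infty=4$.

## VIII. Conclusions

On a radial feeder under the linearized model, taking the deepest common ancestor of two buses amounts to taking the minimum of their response vectors. The largest entry of the vector of a covered bus is its resistance from the substation. These two facts yield the recovery results of [6] for complete and partial data, and a fixed tolerance extends them to small errors. The argument relies on each bus having a unique path to the substation, and it makes no claim about meshed or multiphase grids.

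## References

[1] S. Bolognani, N. Bof, D. Michelotti, R. Muraro, and L. Schenato, "Identification of power distribution network topology via voltage correlation analysis," in *Proc. IEEE Conf. on Decision and Control*, 2013, pp. 1659–1664.

[2] D. Deka, S. Backhaus, and M. Chertkov, "Structure learning in power distribution networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1061–1074, 2018.

[3] S. Park, D. Deka, and M. Chertkov, "Exact topology and parameter estimation in distribution grids with minimal observability," in *Proc. Power Systems Computation Conf.*, 2018. arXiv:1710.10727.

[4] D. Deka, V. Kekatos, and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837.

[5] G. Cavraro and V. Kekatos, "Inverter probing for power distribution network topology processing," *IEEE Trans. Control Netw. Syst.*, 2019. arXiv:1802.06027.

[6] G. Cavraro and V. Kekatos, "Graph algorithms for topology identification using power grid probing," *IEEE Control Syst. Lett.*, vol. 2, no. 4, pp. 689–694, 2018. arXiv:1803.04506.

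[7] P. Buneman, "The recovery of trees from measures of dissimilarity," in *Mathematics in the Archaeological and Historical Sciences*. Edinburgh Univ. Press, 1971, pp. 387–395.

[8] C. Semple and M. Steel, *Phylogenetics*. Oxford Univ. Press, 2003.

[9] G. Cardona, A. Mir, F. Rosselló, L. Rotger, and D. Sánchez, "Cophenetic metrics for phylogenetic trees, after Sokal and Rohlf," arXiv:1301.4640.

[10] J. Ni and S. Tatikonda, "Network tomography based on additive metrics," arXiv:0809.0158.

[11] S. C. Johnson, "Hierarchical clustering schemes," *Psychometrika*, vol. 32, pp. 241–254, 1967.

[12] S. Martínez, G. Michon, and J. San Martín, "Inverse of strictly ultrametric matrices are of Stieltjes type," *SIAM J. Matrix Anal. Appl.*, vol. 15, pp. 98–106, 1994.

[13] A. W. M. Dress, "Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups: A note on combinatorial properties of metric spaces," *Adv. Math.*, vol. 53, pp. 321–402, 1984.

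[14] M. Develin and B. Sturmfels, "Tropical convexity," *Doc. Math.*, vol. 9, pp. 1–27, 2004.

[15] S. Taheri, V. Kekatos, and G. Cavraro, "An MILP approach for distribution grid topology identification using inverter probing," arXiv:2004.02370.
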